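# Random-Neighbor Reflection: Optimal Memoryless Budget Maintenance for Semi-supervised Support Vector Machine on a Fixed Random Support Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The Budgeted Semi-supervised Support Vector Machine (BS3VM) limits its model size by projecting each discarded vector onto $k$ nearest or $k$ random support vectors. We ask how small the resulting optimality gap can be, and whether projection is the best use of $k$ neighbors. We study the version of BS3VM whose labeled and unlabeled support sets are fixed random samples of size $B\ge k$, run for $T\ge B^2$ iterations. Gaps are normalized by the squared trade-off parameters and taken in the worst case over Gaussian-kernel instances. For $k\le B/2$, every use of the $k$ nearest neighbors leaves a constant gap. Random-neighbor projection has gap $\Theta(1/k)$. We introduce *random-neighbor reflection*, which costs no more than projection and has gap
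$$\Theta\left(\frac{1}{k\min\{k,\ln T\}}+\frac1B\right).$$
We prove that this order is optimal among memoryless strategies that see only the discarded point and $k$ stored points. The same barrier arises from the graph term alone, with a single labeled example.

## 1 Introduction

Stochastic gradient descent (SGD) for a kernel machine adds support vectors at almost every iteration. Budgeted methods cap their number at $B$ and replace each surplus vector by an approximation built from the stored ones [Wang and Vucetic, 2010, Wang et al., 2012]. Projecting onto all stored vectors is expensive. For graph-based semi-supervised learning, Le et al. [2016] therefore proposed BS3VM with two cheaper strategies, which project onto only $k$ vectors: nearest-neighbor projection (NNP) and random-neighbor projection (RNP). The same pair has been used for support vector clustering [Pham et al., 2017].

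The analyses of Wang et al. [2012] and Le et al. [2016] bound the optimality gap by the average size of the maintenance errors. This criterion favors close neighbors and orthogonal projection, but it gives no rate in $k$. For example, if the kernel equals $1/2$ on every pair of distinct points, a vector that is not stored has distance at least $1/\sqrt2$ from the span of those that are. To our knowledge, neither the true gap of these strategies nor the best gap attainable with $k$ neighbors has been determined.

Several lines of work suggest looking at the mean of the error. Zhao et al. [2012] make removal unbiased by rescaling the stored coefficients, and biased SGD is well studied [Ajalloeian and Stich, 2020]. Expected projections govern sketch-and-project methods [Dereziński and Rebrova, 2024] and averages of Nyström approximations [Kumar et al., 2009, Garg and Dereziński, 2025]. These works average ordinary projections, whose bias is what limits RNP.

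We borrow two further ideas. One is the Chebyshev semi-iteration [Golub and Varga, 1961]. The other comes from the unseen-species problem, where signed polynomial estimators gain a logarithmic factor at the price of a large variance [Good and Toulmin, 1956, Orlitsky et al., 2016, Wu and Yang, 2019]. Lower bounds for kernel learning are known when the total number of kernel evaluations is limited [Cesa-Bianchi et al., 2015]. Here the limit applies to each maintenance step separately, and the number of steps may be arbitrarily large.

In this paper we determine the optimal gap for memoryless maintenance with $k$ probes into a fixed random support set. We propose *random-neighbor reflection* (RNR), which splits the neighbors into $d$ blocks and runs a Chebyshev recurrence on the reflections across their spans. The bound on its individual errors grows exponentially in $d$, but its squared bias is $O(1/(kd)+1/B)$. SGD averages out the errors and retains only the bias. For $T\ge B^2$, we prove that the resulting gap is optimal up to a constant factor, even against nonlinear strategies that choose their probes adaptively. We then show that RNP falls short of this optimum and that nearest neighbors can fail altogether in high dimension.

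## 2 Budgeted Semi-supervised Learning

### 2.1 Optimization Problem

We are given labeled data $X_l=\{(x_i,y_i)\}_{i=1}^l$ with $y_i=\pm1$ and unlabeled data $X_u=\{x_i\}_{i=l+1}^{l+u}$, where $l,u\ge1$. Points may repeat. The edge set $\mathcal E$ contains every pair of instances that are not both labeled, with weights $\mu_{ij}\in[0,1]$. The kernel $K$ has feature map $\Phi$ with $\|\Phi(x)\|=1$. For $C>0$ and $C'\ge0$, BS3VM minimizes
$$J(\mathbf w)=\frac12\|\mathbf w\|^2+\frac Cl\sum_{i=1}^l\max\{0,1-y_i\mathbf w^{\mathsf T}\Phi(x_i)\}+\frac{C'}{|\mathcal E|}\sum_{(i,j)\in\mathcal E}\mu_{ij}|\mathbf w^{\mathsf T}\Phi_{ij}|,$$
where $\Phi_{ij}=\Phi(x_i)-\Phi(x_j)$. We denote the minimizer by $\mathbf w^*$. Strong convexity gives
$$J(\mathbf w)-J(\mathbf w^*)\ge\tfrac12\|\mathbf w-\mathbf w^*\|^2.\tag{1}$$

A uniformly random edge has $\nu=lu/|\mathcal E|$ labeled endpoints on average. We set
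$$R_l=C+\nu C',\qquad R_u=(2-\nu)C',\qquad R=R_l+R_u=C+2C'.$$
A *Gaussian instance* has Euclidean inputs of any dimension, $K(x,x')=e^{-\gamma\|x-x'\|^2}$, and $\mu_{ij}=K(x_i,x_j)$, as in the experiments of Le et al. [2016].

### 2.2 Budget Maintenance with $k$ Probes

The model has $B_l$ labeled and $B_u$ unlabeled slots, each holding one point. A maintenance strategy replaces $\Phi(x)$ by a combination $A(x)$ of vectors stored in the portion to which $x$ belongs. Its error is $D(x)=\Phi(x)-A(x)$.

**Definition 1.** A *$k$-probe strategy* receives $x$, reads the points in at most $k$ slots, and returns a linear combination of their feature vectors. The slots may be chosen adaptively. The choices and coefficients are arbitrary functions of $x$, the points read, and a fresh random seed with finitely many values. The strategy may be tailored to $k$, the budgets, $T$ and $K$. It receives nothing else. In particular, it sees no labels or model coefficients and remembers no earlier calls.

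Removal and RNP are $k$-probe strategies. NNP is not, since finding nearest neighbors involves all slots, and we treat it separately in Section 4.

## 3 Random-Neighbor Reflection

We first state the training algorithm and the new strategy. The convergence analysis and the lower bounds follow. All proofs are in the appendix.

### 3.1 Budgeted SGD on a Fixed Support Set

**Algorithm 1** BS3VM on a fixed random support set.

1. Fill the $B_l$ labeled and $B_u$ unlabeled slots with independent uniform draws from $X_l$ and $X_u$. Set $\mathbf w_1=\mathbf 0$.
2. For $t=1,\dots,T$:
   - Sample $i_t\in\{1,\dots,l\}$ and $(u_t,v_t)\in\mathcal E$ uniformly.
   - Set $c_t=Cy_{i_t}\mathbb I[y_{i_t}\mathbf w_t^{\mathsf T}\Phi(x_{i_t})<1]$ and $c'_t=-C'\mu_{u_tv_t}\operatorname{sign}(\mathbf w_t^{\mathsf T}\Phi_{u_tv_t})$, with $\operatorname{sign}(0)=0$.
   - Set $\mathbf a_t=c_tA(x_{i_t})+c'_t\big(A(x_{u_t})-A(x_{v_t})\big)$.
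   - Update $\mathbf w_{t+1}=\frac{t-1}{t}\mathbf w_t+\frac1t\mathbf a_t$.
3. Output $\overline{\mathbf w}_T=\frac1T\sum_{t=1}^T\mathbf w_t$ or $\mathbf w_{T+1}$.

Taking $A=\Phi$ gives unbudgeted SGD. Algorithm 1 always discards the incoming vectors, whereas Le et al. [2016] discard the vector with the smallest coefficient. The two rules act alike while the incoming coefficients, which are $O(1/t)$, are the smallest. Our results concern Algorithm 1 and do not cover the adaptive choice of the discarded vector.

### 3.2 Budget Maintenance Strategy

RNR has a block size $m$ and a depth $d$, with $md\le k$. It draws $d$ blocks of $m$ slots, uniformly and with replacement. Let $\Pi_j$ be the orthogonal projection onto the span of block $j$, so that $I-2\Pi_j$ is a reflection. RNR computes
$$h_0=0,\qquad h_1=(I-\Pi_1)\Phi(x),\qquad h_{j+1}=2(I-2\Pi_{j+1})h_j-h_{j-1}\quad(1\le j<d),$$
and returns
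$$A(x)=\Phi(x)-h_d/d.$$

By induction, $h_j-j\Phi(x)$ lies in the span of the probed vectors. Hence so does $A(x)$, and RNR is a $k$-probe strategy. It uses $O(k^2)$ kernel evaluations and $O(k^2+dm^3)$ arithmetic operations. The case $d=1$, $m=k$ is RNP, with neighbors drawn with replacement.

### 3.3 Convergence Analysis

Fix the contents of the slots. For a portion $X\in\{X_l,X_u\}$, define the *bias*
$$\beta=\sup_{\|f\|\le1}\frac1{|X|}\sum_{x\in X}\big|f^{\mathsf T}\mathbb E[D(x)]\big|,$$
and write $\beta_l,\beta_u$ for its two values. Lemma 2 is the standard biased-SGD argument adapted to $J$. The size of the errors enters only through a term that vanishes as $T$ grows.

**Lemma 2.** *If $\|A(x)\|^2\le V$ always, then conditionally on the slots,*
$$\mathbb E[J(\overline{\mathbf w}_T)]-J(\mathbf w^*)\le2(R_l\beta_l+R_u\beta_u)^2+\frac{4R^2V(1+\ln T)}{T}.$$

For one portion, let $\phi_1,\dots,\phi_B$ be the stored feature vectors, and put $\Sigma=\frac1B\sum_j\phi_j\phi_j^{\mathsf T}$ and $M=\mathbb E[\Pi_1]$. All operators act on the span of the training features. Lemma 3 follows from Maurey's sampling argument [Pisier, 1981], with weights as in Bach [2017]. Garg and Dereziński [2025] give a bound of the same form for leverage-score sampling.

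**Lemma 3.** $I-M\preceq(I+m\Sigma)^{-1}$.

Lemma 4 shows that the bias of RNR on the stored vectors decreases linearly in the depth, but only as a square root in the block size. Here $U_j$ is the Chebyshev polynomial of the second kind.

**Lemma 4.** *Let $p_d(s)=(1-s)U_{d-1}(1-2s)/d$. RNR satisfies $\|A(x)\|^2\le6^d$ and $\mathbb E[D(x)]=p_d(M)\Phi(x)$. Moreover,*
$$\|p_d(M)\|\le1,\qquad\|\Sigma^{1/2}p_d(M)\|\le\frac1{2d\sqrt m}.$$

Lemma 5 transfers this bound from the stored vectors to the whole portion.

**Lemma 5.** *There is a function $\zeta\ge0$ of the slots with $\mathbb E[\zeta^2]\le17/(4B)$ such that, for all $f$,*
$$\frac1{|X|}\sum_{x\in X}|f^{\mathsf T}\Phi(x)|\le\|\Sigma^{1/2}f\|+\zeta\|f\|.$$

Together these give a bound with no dependence on the dimension or the kernel spectrum.

**Theorem 6.** *For every data set and every kernel with $K(x,x)=1$, Algorithm 1 with RNR satisfies*
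$$\mathbb E[J(\overline{\mathbf w}_T)]-J(\mathbf w^*)\le\frac{R^2}{md^2}+34\left(\frac{R_l^2}{B_l}+\frac{R_u^2}{B_u}\right)+\frac{4R^2\,6^d(1+\ln T)}{T}.$$

### 3.4 Lower Bounds

From now on we assume
$$B_l=B_u=B\ge2,\qquad1\le k\le B,\qquad T\ge B^2,$$
and we write
$$\psi=\frac1{k\min\{k,\ln T\}}+\frac1B.$$

Consider a point of frequency $s$ whose coefficient has a hidden sign. Its true contribution to the gradient is of order $s$. A strategy can reproduce this contribution only if the point is both sampled and probed, which has probability $O(s^2)$. Lemma 7 turns this mismatch into a lower bound.

For a distribution $P$ on $\{0,\dots,n\}$, call $(i,P)$ *admissible* if $i\ge1$, $P_i=0$ and $P_0\ge1/2$. In that case $P^s$ denotes the distribution obtained by moving mass $s$ from $0$ to $i$.

**Lemma 7.** *Let $\kappa\ge1$ be an integer, let $L\ge1$, and put $q=\min\{\kappa,\lceil\log_2(2^{10}\kappa^2\sqrt L)\rceil\}$. There is an $n$ with the following property. Let $F_1,\dots,F_n$ be real functions on $\{0,\dots,n\}^\kappa$, and let $r_i(P)=\mathbb E F_i(Z_1,\dots,Z_\kappa)$ for independent $Z_j\sim P$. Suppose that*

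*(i) $\mathbb E F_i^2\le L$ for all $i$ and $P$;*

*(ii) for every admissible $(i,P)$, the polynomial $r(s)=r_i(P^s)$ has $r(0)=0$ and $|r'(0)|\ge1/2$.*

*Then $\max_P\sum_{i=1}^nr_i(P)^2\ge2^{-14}/(\kappa q)$.*

Theorem 8 applies the lemma to each portion. In part (b) the stored points have no labels, so the barrier is not an artifact of withholding their labels from the strategy.

**Theorem 8.** *There is an absolute constant $c>0$ such that the following hold for every $k$-probe strategy.*

*(a) There is a Gaussian instance on the real line, with $C'=0$ and some $C>0$, on which*
$$\mathbb E[J(\overline{\mathbf w}_T)]-J(\mathbf w^*)\ge c\,C^2\psi.$$

*(b) There is a Gaussian instance with one labeled point, $C=1/2$ and some $C'>0$, on which*
$$\mathbb E[J(\mathbf w_{T+1})]-J(\mathbf w^*)\ge c\,C'^2\psi$$
*when the labeled point is kept exactly and the strategy is applied only to unlabeled points. On the same instance, the last iterate of unbudgeted SGD has expected gap at most $2C'^2/T$.*

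Let $\Gamma(A)$ be the supremum of $\big(\mathbb E[J(\overline{\mathbf w}_T)]-J(\mathbf w^*)\big)/R^2$ over all Gaussian instances and all $C,C'$.

**Corollary 9.** *The infimum of $\Gamma(A)$ over $k$-probe strategies is $\Theta(\psi)$. RNR attains this order with $d=\min\{k,\lceil\frac14\log_6T\rceil\}$ and $m=\lfloor k/d\rfloor$.*

*Remark 10.* A gap of order $1/B$ therefore requires, and is achieved with, $k$ of order $\max\{\sqrt B,\,B/\ln T\}$. The quadratic gain $1/k^2$ requires a horizon exponential in $k$. The hard instances, including their small trade-off parameters, depend on the strategy. The lower bound concerns maintenance strategies in the sense of Definition 1 and does not apply to all budgeted learners. For instance, unbudgeted SGD with weighted averaging, stopped when the budget is full, has gap $O(R^2/B)$ [Lacoste-Julien et al., 2012].

## 4 Comparison with the Baselines

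We compare RNR analytically with the two projections of Le et al. [2016], under the standing assumptions of Section 3.4.

**Random-neighbor projection.** Theorem 6 with $d=1$ gives a rate for RNP, and this rate is tight.

**Proposition 11.** $\Gamma(\mathrm{RNP})=\Theta(1/k)$.

Thus RNP needs $k$ of order $B$ to make full use of the budget.

**Nearest neighbors.** In high dimension a few points can be the nearest neighbors of all others [Radovanović et al., 2010]. Such hubs defeat NNP, and no other choice of coefficients repairs it.

**Proposition 12.** *Let $k\le B/2$, and let $A(x)$ be any linear combination of the feature vectors in the $k$ slots nearest to $x$. Then $\Gamma(A)\ge1/704$. On the hard instance, which is separable and has dimension $O(TB)$, the output misclassifies half of the labeled data with probability at least $1/4$.*

| Strategy | Worst-case gap $\Gamma$ |
|---|---|
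| Any use of the $k\le B/2$ nearest neighbors | $\Omega(1)$ |
| RNP | $\Theta(1/k)$ |
| RNR | $\Theta(\psi)$ |
| Any $k$-probe strategy | $\Omega(\psi)$ |

Table 1: Worst-case normalized gaps of Algorithm 1 for $T\ge B^2$.

## 5 Conclusion

We have determined the best worst-case gap that memoryless maintenance with $k$ probes can achieve in BS3VM on a fixed random support set, for $T\ge B^2$. The ranking of strategies differs from the one suggested by their individual errors. Nearest neighbors can leave a constant gap, random projection leaves a gap of order $1/k$, and random reflection is optimal up to a constant factor. Whether these rates persist when the smallest coefficient is discarded remains open.

## Appendix A: Proofs for the Convergence Analysis

**Proof of Lemma 2.** We have $\mathbf w_{t+1}=\mathbf w_t-(\mathbf w_t-\mathbf a_t)/t$ and $\|\mathbf a_t\|\le R\sqrt V$. Each $\mathbf w_t$ is zero or an average of earlier $\mathbf a_s$, so $\|\mathbf w_t-\mathbf a_t\|^2\le4R^2V$.

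Given the past, the mean of $\mathbf w_t-\mathbf a_t$ is a subgradient of $J$ at $\mathbf w_t$ plus $\sum_i\bar c_i\,\mathbb E[D(x_i)]$. Here $\bar c_i$ is the expected coefficient of instance $i$ in the step. A labeled instance is an endpoint of the sampled edge with probability $\nu/l$, and an unlabeled one with probability $(2-\nu)/u$. Hence $|\bar c_i|\le R_l/l$ and $|\bar c_i|\le R_u/u$, respectively. The additional term therefore has norm at most $b=R_l\beta_l+R_u\beta_u$.

Put $\Delta_t=\mathbb E[J(\mathbf w_t)]-J(\mathbf w^*)$ and $e_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2$. Expanding the square and using strong convexity,
$$e_{t+1}\le e_t-\frac2t\Big(\Delta_t+\frac{e_t}2-b\sqrt{e_t}\Big)+\frac{4R^2V}{t^2}.$$
By (1), $b\sqrt{e_t}\le b\sqrt{2\Delta_t}\le\Delta_t/2+b^2$. Thus
$$\frac{\Delta_t}2\le\frac{t-1}2e_t-\frac t2e_{t+1}+b^2+\frac{2R^2V}t.$$
Sum over $t$, divide by $T/2$, and use the convexity of $J$. ∎

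**Proof of Lemma 3.** Fix $f$ and put $g=(I+m\Sigma)^{-1}f$. If $\varphi_1,\dots,\varphi_m$ are the vectors of the block, then $\hat f=\sum_j(g^{\mathsf T}\varphi_j)\varphi_j$ lies in their span. Its mean is $m\Sigma g=f-g$. Since the $\varphi_j$ are independent unit vectors, its variance is at most $m\,g^{\mathsf T}\Sigma g$. Therefore
$$f^{\mathsf T}(I-M)f=\mathbb E\|f-\Pi_1f\|^2\le\mathbb E\|f-\hat f\|^2\le\|g\|^2+m\,g^{\mathsf T}\Sigma g=f^{\mathsf T}(I+m\Sigma)^{-1}f.\qquad∎$$

**Proof of Lemma 4.** Reflections preserve norms, so $\|h_{j+1}\|\le2\|h_j\|+\|h_{j-1}\|$. It follows that $\|h_j\|\le(1+\sqrt2)^{j-1}$ and $\|A(x)\|\le(1+\sqrt2)^d\le6^{d/2}$.

Since $\Pi_{j+1}$ is independent of $h_j$, the means obey the Chebyshev recurrence. This gives $\mathbb E h_j=U_{j-1}(I-2M)(I-M)\Phi(x)$, and hence the formula for $\mathbb E[D(x)]$. As $0\preceq M\preceq I$ and $|U_{d-1}|\le d$ on $[-1,1]$, we get $\|p_d(M)\|\le1$.

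Put $W=(I-M)^{1/2}$. Lemma 3 says that $\|W(I+m\Sigma)^{1/2}\|\le1$. Taking adjoints gives $W(I+m\Sigma)W\preceq I$, that is, $mW\Sigma W\preceq M$. Write $p_d(M)=W\rho(M)$ with $\rho(s)=\sqrt{1-s}\,U_{d-1}(1-2s)/d$. Then
$$p_d(M)\Sigma p_d(M)\preceq\tfrac1m\rho(M)M\rho(M).$$
For $s=\sin^2\theta$ we have $U_{d-1}(1-2s)=\sin(2d\theta)/\sin(2\theta)$. Hence $s\rho(s)^2=\sin^2(2d\theta)/(4d^2)\le1/(4d^2)$. ∎

**Proof of Lemma 5.** Let
$$\zeta=\sup_{\|f\|\le1}\Big(\frac1{|X|}\sum_{x\in X}|f^{\mathsf T}\Phi(x)|-\frac1B\sum_j|f^{\mathsf T}\phi_j|\Big)\ge0.$$
The stated inequality follows from homogeneity and Cauchy–Schwarz.

We use three standard tools [Boucheron et al., 2013]. Symmetrization and the contraction principle give $\mathbb E\zeta\le\frac2B\mathbb E\|\sum_j\sigma_j\phi_j\|\le2/\sqrt B$, where the $\sigma_j$ are independent uniform signs. Changing one slot changes $\zeta$ by at most $1/B$, so the bounded-differences variance inequality gives $\operatorname{Var}\zeta\le1/(4B)$. Hence $\mathbb E\zeta^2\le17/(4B)$. ∎

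**Proof of Theorem 6.** Apply Lemma 5 to $p_d(M)f$ with $\|f\|\le1$. By Lemma 4, $\beta\le1/(2d\sqrt m)+\zeta$ in each portion. Consequently
$$2(R_l\beta_l+R_u\beta_u)^2\le\frac{R^2}{md^2}+8\big(R_l^2\zeta_l^2+R_u^2\zeta_u^2\big).$$
Insert this in Lemma 2 with $V=6^d$ and average over the slots. ∎

## Appendix B: Proofs of the Lower Bounds

**Proof of Lemma 7.** Put $\lambda=q/(24\kappa)\le1/24$ and $N=2q$. In Steps 1 and 2, fix an admissible $(i,P)$. Let $r(s)=r_i(P^s)$ and $g(s)=r(s)/s$, so that $|g(0)|\ge1/2$.

*Step 1: reducing the degree.* Define $\chi(i)=1/\lambda$, $\chi(0)=-1/P^\lambda_0$, and $\chi=0$ elsewhere. Then
$$P^s(z)=P^\lambda(z)\big(1+(s-\lambda)\chi(z)\big).$$
Under $P^\lambda$, the function $\chi$ has mean zero and second moment at most $2/\lambda$. Expanding the product measure gives $r(s)=\sum_{j=0}^\kappa b_j(s-\lambda)^j$, where
$$b_j=\mathbb E_{P^\lambda}\Big[F_i\sum_{|S|=j}\prod_{a\in S}\chi(Z_a)\Big].$$
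The products for different $S$ are orthogonal. Cauchy–Schwarz and (i) give, for $j>q$,
$$|b_j|\lambda^j\le\sqrt{L\tbinom\kappa j(2\lambda)^j}\le\sqrt L\,(2e\kappa\lambda/j)^{j/2}\le\sqrt L\,2^{-j}.$$

Since $r(0)=0$,
$$g(s)=\sum_{j\ge1}b_j\frac{(s-\lambda)^j-(-\lambda)^j}{s}.$$
The $j$th fraction has absolute value at most $j\lambda^{j-1}$ on $[0,\lambda]$. Let $\tilde g$ consist of the terms with $j\le q$, so that its degree is below $q$. Let $\delta=\max_{[0,\lambda]}|g-\tilde g|$. If $q=\kappa$, then $\delta=0$. Otherwise
$$\delta\le\sqrt L\,(q+2)2^{-q}/\lambda\le72\kappa\sqrt L\,2^{-q}\le72/(2^{10}\kappa).$$
In both cases $(N+1)\delta\le1/4$.

*Step 2: interpolation.* The formula of Riesz [1914] states that every trigonometric polynomial $\varphi$ of degree at most $N$ satisfies
$$\varphi'(0)=N\sum_{j=1}^{2N}(-1)^{j+1}\tau_j\varphi(\theta_j),\qquad\theta_j=\frac{(2j-1)\pi}{2N},\quad\tau_j=\frac1{4N^2\sin^2(\theta_j/2)},$$
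and that $\sum_j\tau_j=1$. Let $s_j=\lambda\sin^2\theta_j\in(0,\lambda]$ and $\|g\|_\tau^2=\sum_j\tau_js_jg(s_j)^2$.

Apply the formula to $\varphi(\theta)=\sin\theta\;\tilde g(\lambda\sin^2\theta)$. Cauchy–Schwarz gives $|\tilde g(0)|\le N\|\tilde g\|_\tau/\sqrt\lambda$. Therefore
$$\|g\|_\tau\ge\frac{\sqrt\lambda}N\Big(\frac12-\delta\Big)-\sqrt\lambda\,\delta\ge\frac{\sqrt\lambda}{4N},\qquad\text{so}\qquad\|g\|_\tau^2\ge\frac1{1536\,\kappa q}.$$

*Step 3: many points at once.* Let $\bar s=(\sum_j\tau_j/s_j)^{-1}$, and let $\pi$ be the law that assigns probability $\bar s\tau_j/s_j$ to node $s_j$. It depends only on $\kappa$ and $L$, and its mean is $\bar s\le1/24$. For every admissible pair, Step 2 gives
$$\mathbb E_{s\sim\pi}\,r(s)^2=\bar s\,\|g\|_\tau^2\ge\frac{\bar s}{1536\,\kappa q}.$$

Take $n=\lfloor1/(4\bar s)\rfloor$, so that $1/5\le n\bar s\le1/4$. Draw $P_1,\dots,P_n$ independently from $\pi$ and put $P_0=1-\sum_{j\ge1}P_j$. Let $E_i$ be the event $\sum_{j\ge1,\,j\ne i}P_j\le1/2$. It is independent of $P_i$ and has probability at least $1/2$ by Markov's inequality. On $E_i$, the vector $P$ is a distribution obtained from an admissible pair by moving mass $P_i$. Hence
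$$\max_P\sum_ir_i(P)^2\ge\sum_i\mathbb E\big[\mathbb I_{E_i}\,r_i(P)^2\big]\ge\frac n2\cdot\frac{\bar s}{1536\,\kappa q}\ge\frac{2^{-14}}{\kappa q}.\qquad∎$$

**Proof of Theorem 8.** For each $n$ we construct two families of instances on fixed points $z_0,\dots,z_n$. An instance is specified by rational frequencies $P$ and signs $\sigma\in\{\pm1\}^{n+1}$. On these points the strategy has finitely many possible outputs. Let $A_{\max}\ge1$ bound their norms. We write $e_j$ for standard basis vectors and $a(j)$ for the coefficient vector of a call $A(z_j)$.

*Family (a).* Place the $z_j$ at equal spacing on the line, with kernel value $1/5$ between adjacent points. Each off-diagonal row sum of the Gram matrix is at most $2\sum_{j\ge1}5^{-j^2}\le1/2$, so this matrix is $\succeq I/2$. The labeled set contains $z_j$ with frequency $P_j$ and label $\sigma_j$. Add one arbitrary unlabeled point, and take $C'=0$ and $C<1/A_{\max}$.

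All iterates have norm below $1$, so the hinge is always active. Let $Z_1$ be the index of the sampled point. After division by $C$, the exact and the budgeted increments have coefficient vectors
$$\xi^\circ=\sigma_{Z_1}e_{Z_1},\qquad\xi=\sigma_{Z_1}a(Z_1).$$
The vector $\mathbf w^*/C$ has coefficients $v=\mathbb E\xi^\circ$, since the gradient of $J$ vanishes at the corresponding point.

*Family (b).* Let $z_j=\alpha e_j$ for $0\le j\le n$, with $\alpha>0$ chosen so that $K(z_i,z_j)=1/2$ for $i\ne j$. The unlabeled set contains $z_j$ with frequency $P_j$. The only labeled point has label $+1$ and is
$$x_1=\sum_{j=1}^nj\sigma_je_j+He_{n+1}.$$
Choose $H$ so large that $\sum_jK(x_1,z_j)\le1/4$ for all $\sigma$. The Gram matrix of all $n+2$ points is then $\succeq I/4$. The value $K(x_1,z_j)$ is strictly increasing in $j\sigma_j$.

Take $C=1/2$ and $C'$ so small that, for all $\sigma$, the following holds on the ball $\|\mathbf w-C\Phi(x_1)\|\le2C'A_{\max}$: the hinge is active, and $\mathbf w$ orders the $n+2$ points as $\Phi(x_1)$ does. On this ball $J$ is $\frac12\|\mathbf w\|^2$ plus an affine function. Its stationary point is $C\Phi(x_1)$ plus the mean exact graph increment. That point lies in the ball and is therefore $\mathbf w^*$. All iterates from $\mathbf w_2=C\Phi(x_1)$ onward also lie in the ball.

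For unbudgeted SGD, the graph increments at steps $2,\dots,T$ are thus independent and identically distributed, with norm at most $2C'$. This gives $\mathbb E\|\mathbf w_{T+1}-\mathbf w^*\|^2\le4C'^2/T$, and hence the stated gap of $2C'^2/T$.

We record only the coefficients on $z_0,\dots,z_n$, divided by $C'$. For an edge between unlabeled points with indices $Z_1,Z_2$, put $\eta=-\frac12\operatorname{sign}(Z_1\sigma_{Z_1}-Z_2\sigma_{Z_2})$. The increments are
$$\xi^\circ=\eta\,(e_{Z_1}-e_{Z_2}),\qquad\xi=\eta\,\big(a(Z_1)-a(Z_2)\big).$$
Again $v=\mathbb E\xi^\circ$ is the coefficient vector of the optimum. Let $u\to\infty$ with $P$ fixed. Edges containing $x_1$ then have vanishing probability, and the law of $(Z_1,Z_2)$ tends to $P\otimes P$.

*Reduction to one step.* Put $\varrho=(T-1)/T$. In either family, the normalized coefficient vector $\hat v$ of the output is a convex combination, with deterministic weights, of $T-1$ copies of $\varrho\xi$. These copies are independent given the slots.

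Let $\epsilon$ be the supremum of $\mathbb E\|\hat v-v\|^2$ over the family. By (1) and the Gram bounds, the supremum of the expected gap is at least $C^2\epsilon/8$ in (a) and $C'^2\epsilon/8$ in (b). The bias–variance decomposition given the slots, followed by Jensen's inequality, yields
$$\|\mathbb E[\varrho\xi]-v\|^2\le\epsilon,\qquad\mathbb E\|\varrho\xi-v\|^2\le T\epsilon.\tag{2}$$
There are finitely many possible outcomes. By continuity, (2) therefore holds for all real $P$, with $Z_1,Z_2$ independent and distributed as $P$. We work with this limiting law from now on.

The calls that determine $\xi$ read at most $2k$ distinct slots. Even under adaptive probing, the contents of these slots, listed in order of first reading, are independent draws from $P$. Pad the list with unused draws to obtain $Z_3,\dots,Z_\kappa$, where $\kappa=2k+2$. For $1\le i\le n$, define
$$F_i(Z_1,\dots,Z_\kappa)=\mathbb E_{\sigma,\,\text{seeds}}\big[\sigma_i(\varrho\xi_i-\xi_i^\circ)\big],$$
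with $\sigma$ uniform. These functions do not depend on $P$. By (2) and Jensen's inequality,
$$\sum_{i=1}^nr_i(P)^2\le\epsilon\quad\text{for all }P.\tag{3}$$

*Applying Lemma 7.* Take $L=4T$ and the corresponding $n$. We may assume $\epsilon\le1$, since otherwise the desired bound is immediate. As $\|\xi^\circ\|\le1$, (2) gives $\mathbb EF_i^2\le(\sqrt T+2)^2\le4T$. This is (i).

For (ii), note that the calls to the strategy do not depend on $\sigma$. Hence $\xi$ depends on $\sigma_i$ only if $i\in\{Z_1,Z_2\}$. Also, $\xi_i\ne0$ requires $i\in\{Z_3,\dots,Z_\kappa\}$. Under $P^s$ it follows that $\mathbb E[\sigma_i\xi_i]=O(s^2)$. On the other hand,
$$\mathbb E[\sigma_i\xi_i^\circ]=s\quad\text{in (a)},\qquad\mathbb E[\sigma_i\xi_i^\circ]=-s\sum_{j<i}P_j^s\quad\text{in (b)}.$$
The second identity uses $\mathbb E_\sigma[\sigma_i\operatorname{sign}(i\sigma_i-j\sigma_j)]=\mathbb I[j<i]$ for $j\ne i$. Since $P_0\ge1/2$, condition (ii) holds in both families.

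Now $\kappa\le4k\le4\sqrt T$, so $q=O(\min\{k,\ln T\})$. Lemma 7 and (3) give
$$\epsilon=\Omega\Big(\frac1{k\min\{k,\ln T\}}\Big).$$

*The budget term.* Take instead $n=2B$, $P_0=3/4$, and $P_i=1/(8B)$ for $i\ge1$. In (a), $|v_i|=P_i$. In (b),
$$|v_i|=P_i\Big|\sum_jP_j\operatorname{sign}(i\sigma_i-j\sigma_j)\Big|\ge P_i/2.$$
At least $B$ of the coordinates $\hat v_1,\dots,\hat v_{2B}$ vanish, so $\epsilon\ge1/(256B)$. The larger of the two lower bounds is $\Omega(\psi)$. ∎

**Proof of Corollary 9.** The lower bound is Theorem 8(a). For the stated parameters, $md^2\ge kd/2$, $d=\Omega(\min\{k,\ln T\})$, and $6^d\le6T^{1/4}$. The last term of Theorem 6 is then $O(R^2T^{-1/2})=O(R^2/B)$. ∎

**Proof of Proposition 11.** Theorem 6 with $d=1$ and $m=k$ gives $\Gamma=O(1/k)$.

For the converse, use family (a) with $n=2k$, $P_0=0$, and $P_i=1/(2k)$ for $i\ge1$. The features are linearly independent. Hence the coefficient of $\Phi(z_i)$ in $A(z_i)$ is $1$ if $z_i$ is probed and $0$ otherwise. The former has probability at most $kP_i=1/2$, so $|r_i(P)|\ge P_i/2$. Now (3) gives $\epsilon\ge1/(8k)$, and therefore $\Gamma\ge1/(64k)$. ∎

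**Proof of Proposition 12.** Let $n=\max\{108,2TB\}$. The labeled set contains $n$ copies of the origin $o$ with label $-1$. It also contains the points $z_i=\alpha e_i+\alpha'e_0$, $1\le i\le n$, with label $+1$. Choose $e^{-\gamma\alpha^2}=1/2$ and $e^{-\gamma\alpha'^2}=2/3$. Then $K(o,z_i)=1/3$, whereas $K(z_i,z_j)=1/4$ for $i\ne j$. So each $z_i$ is closer to $o$ than to any other $z_j$. Add one unlabeled point, and take $C=44$ and $C'=0$.

The vector $\mathbf w_0=-5\Phi(o)+\frac{12}n\sum_i\Phi(z_i)$ takes the value $-1$ at $o$ and at least $4/3$ at each $z_i$. Its squared norm is $21+108/n\le22$. Hence the data are separable and $J(\mathbf w^*)\le11$.

With probability at least $1/2$, at least $B/2\ge k$ labeled slots hold $o$. The probability that some sampled point $x_{i_t}$ is a stored $z_i$ is at most $TB/(2n)\le1/4$. So with probability at least $1/4$, the $k$ nearest slots of every $x_{i_t}$ all hold $o$, and the output is a multiple of $\Phi(o)$.

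Such a model has constant sign. It misclassifies half of the labeled data and has objective at least $C/2=22$. The expected gap is therefore at least $11/4=R^2/704$. ∎
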